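# A Dimension-Free Finite Sample Gaussian Approximation for Double/Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

This note bounds the distance, uniformly over convex sets, between the law of a cross-fit estimator of a $d$-dimensional parameter and its Gaussian limit. With $L$ folds and arbitrary learners, nuisance estimation costs at most an absolute constant times $Lr+\sqrt L\,b$, where $r$ and $b$ are the root mean square sizes of the score error and the scaled drift. No factor of $d$ appears. We also determine the order of the worst-case cost for every $L$ and $d$: it stops growing with the dimension at $d=L^2$. These results strengthen the scalar Gaussian approximation of Jung (2023).

**Contents.** 1. Introduction · 2. Problem Setup · 3. Finite Sample Learning Guarantees · 4. Conclusion · A. Proof

## 1. Introduction

A double/debiased machine learning (DML) estimator (Chernozhukov et al., 2018) is an oracle average plus a remainder caused by nuisance estimation. The usual finite-sample argument bounds the remainder with high probability and then applies Gaussian anti-concentration. The first step gives only a fractional power of the nuisance error. The second step, over convex sets in $\mathbb R^d$, multiplies that error by $d^{1/4}$.

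We show that cross-fitting alone removes both losses. No stability, entropy or tail condition on the learners is needed. The remainder is an average of terms, each independent of some block of the data. Our main tool is a dimension-free bound on the probability that such an average carries a Gaussian vector across the boundary of a convex set.

### 1.1. Related Works

Jung (2023, Theorem 2) and Chernozhukov et al. (2023) treat scalar parameters by the argument just described. Qiu (2025) bounds the coverage error of scalar Wald intervals in randomized trials, and Fava (2026) obtains a root-$n$ normal approximation under a locality condition on the learner. Quintas-Martinez (2022) treats the maximum of many $t$-statistics, with a factor $\sqrt{\log d}$ on the nuisance term. That result uses coordinatewise errors and allows $d\gg n$, so it neither implies ours nor follows from it.

For sums of independent vectors, Ling (2026) and Zhilova (2026) recently removed the factor $d^{1/4}$ from the convex-set bound of Bentkus (2003). Their theorems cover the oracle average but not the dependence between folds. The bound of Shao and Zhang (2022) for nonlinear statistics involves the effect of each single observation on the remainder, which accuracy of the learner does not control. To our knowledge, the best convex-set bound previously available for arbitrary learners is the one obtained from the inequality of Ball (1993) and Chebyshev's inequality, as in Zhai (2018, Proposition 1.4).

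Our proofs borrow two ideas. Deriving anti-concentration from Stein's identity and a vector field attached to a convex set is the approach of Chen and Fang (2011). We replace their Euclidean projection by a construction adapted to the conditional law of the remainder. Our lower bound uses the random polytopes of Nazarov (2003).

## 2. Problem Setup

### 2.1. Notations

The sample $\mathcal D=\{V_{(i)}\}_{i=1}^n$ is i.i.d. from $P_0$. The symbol $\mathbb E_{P_0}$ integrates over a fresh observation with fitted functions held fixed, $\mathbb E_{\mathcal D}$ is the sample average, and $\mathbb E$ and $P$ refer to all randomness. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\gamma=N(0,I_d)$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The Wasserstein distance $\mathcal W_2$ between two laws is the minimum of $(\mathbb E|X-X'|^2)^{1/2}$ over their couplings. Convex sets are Borel. The letters $C,c$ denote positive absolute constants that may change from line to line.

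### 2.2. Setup

**Assumption 1 (Linear Score).** *The score is $\phi(V;\eta,\psi)=\varphi(V;\eta)-\psi\in\mathbb R^d$, and the target is $\psi_0=\mathbb E_{P_0}[\varphi(V;\eta_0)]$. The covariance matrix $\Sigma_0$ of $\varphi(V;\eta_0)$ is finite and invertible.*

**Definition 1 (Cross-Fit Estimator).** *Let $L\ge2$ divide $n$, with $n\ge 2L$. Split $\mathcal D$ into equal folds $\mathcal D_1,\dots,\mathcal D_L$ and fit $\hat\eta_\ell$ on $\mathcal D\setminus\mathcal D_\ell$ by any method. The split and any internal randomness of the learners are independent of the data. Put*
$$\hat\psi_\ell=\mathbb E_{\mathcal D_\ell}[\varphi(V;\hat\eta_\ell)],\qquad \hat\psi=\frac1L\sum_{\ell=1}^L\hat\psi_\ell .$$

**Definition 2 (Nuisance Errors).** *Let $f_\ell=\Sigma_0^{-1/2}\{\varphi(\cdot;\hat\eta_\ell)-\varphi(\cdot;\eta_0)\}$. The score error $r$, the drift $b$ and the total error $\Delta$ are given by*
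$$r^2=\frac1L\sum_{\ell=1}^L\mathbb E\,\mathbb E_{P_0}|f_\ell-\mathbb E_{P_0}f_\ell|^2,\qquad b^2=\frac nL\sum_{\ell=1}^L\mathbb E|\mathbb E_{P_0}f_\ell|^2,\qquad \Delta^2=Lr^2+b^2 .$$

We study
$$\rho=\sup_{A\text{ convex}}|P(T\in A)-\gamma(A)|,\qquad T=\sqrt n\,\Sigma_0^{-1/2}(\hat\psi-\psi_0).$$
The standardized oracle score is $\phi_0=\Sigma_0^{-1/2}\phi(\cdot;\eta_0,\psi_0)$. Define
$$\kappa_0^3=\mathbb E_{P_0}|\phi_0|^3,\qquad \xi_0^4=\sqrt d\,\big\|\mathbb E_{P_0}[|\phi_0|^2\phi_0\phi_0^\top]\big\|_{HS}.$$
For $d=1$, $\xi_0^4$ is the kurtosis. If $|\phi_0|\le C\sqrt d$, then $\xi_0^2\le Cd$.

The bounded-derivative assumption of Jung (2023) is one way to bound $r$ by the $L_2$ errors of the nuisances, but we do not need it. Guarantees that hold only with high probability can also be used. Replace $\hat\eta_\ell$ by $\eta_0$ whenever its guarantee fails, and add the probability of any failure to the bound on $\rho$.

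**Example 1. Covariate Adjustment with Many Outcomes.** Let $V=(Z,X,Y)$, with covariates $Z$, a randomized treatment $X$ and outcomes $Y\in[-1,1]^d$. With the known bounded weight $\pi_0=\mathbb 1_x(X)/P(X|Z)$, the target $\mathbb E[Y(x)]$ has
$$\varphi(V;\mu)=\pi_0\{Y-\mu(x,Z)\}+\mu(x,Z).$$
Here $b=0$. Suppose the eigenvalues of $\Sigma_0$ are bounded below and each coordinate of $\hat\mu_\ell(x,\cdot)$ has root mean square error at most $e_n$. Then $r=O(\sqrt d\,e_n)$ and $\xi_0^2=O(d)$.

## 3. Finite Sample Learning Guarantees

We begin with the main result.

**Theorem 1 (Dimension-Free Gaussian Approximation).** *Suppose Assumption 1 holds. Let $w$ be the supremum, over $m\ge n/(3L)$, of the $\mathcal W_2$ distance between the law of $m^{-1/2}\sum_{i\le m}\phi_0(V_{(i)})$ and $\gamma$. Then*
$$\rho\le C\sqrt L\,(\Delta+w).\tag{1}$$
*In particular,*
$$\rho\le C\Big(Lr+\sqrt L\,b+\frac{L\xi_0^2}{\sqrt n}\Big).\tag{2}$$

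For comparison, take $d=1$ and suppose that $r$ and $b$ bound the errors of every fold almost surely. Once its exceptional probability $L\epsilon$ is added to the bound, the argument of Jung (2023, Theorem 2) gives a nuisance term of order $Lr/\sqrt\epsilon+b+L\epsilon$. At best this is of order $Lr^{2/3}+b$. In dimension $d$, Ball's and Chebyshev's inequalities give $(d^{1/4}\Delta)^{2/3}$. For fixed $L$, Theorem 1 replaces both by $r+b$.

In Example 1 with fixed $L$ and $e_n=n^{-1/4}$, the earlier bound requires $d=o(n^{1/3})$. Bound (2) requires only $d=o(n^{1/2})$.

When $d<L^2$, part of the dependence on $L$ can be exchanged for dependence on $d$. The next bound needs only third moments, and its oracle term is free of $L$.

**Theorem 2 (Many Folds).** *Under Assumption 1,*
$$\rho\le C\min\big\{L^{1/4}d^{1/8}\Delta,\ (d^{1/4}\Delta)^{2/3}\big\}+\frac{Cd^{1/4}\kappa_0^3}{\sqrt n}.\tag{3}$$
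*The last term can be dropped if $\phi_0(V)$ is Gaussian.*

Together, Theorems 1 and 2 bound the cost of nuisance estimation by a constant times
$$\mathcal R(L,d,\Delta)=\min\big\{1,\ \sqrt L\,\Delta,\ L^{1/4}d^{1/8}\Delta,\ (d^{1/4}\Delta)^{2/3}\big\}.$$
This rate is attained for all values of its arguments.

**Theorem 3 (Sharpness).** *Let $V\sim\gamma$ and $\varphi(V;\eta)=V+|\eta^1|\eta^1+\eta^2V$, where $\eta^1\in\mathbb R^d$, $\eta^2\in\mathbb R^{d\times d}$ and $\eta_0=0$. Let $L,n$ be as in Definition 1, and let $\epsilon>0$.*

*(a) For every $d$, there are learners with $\Delta\le\epsilon$ and $\rho\ge c\,\mathcal R(L,d,\epsilon)$.*

*(b) If $d\ge1/\bar\Phi(\sqrt L)$, there are learners with $b=0$, $r\le\epsilon$ and $\rho\ge c\min\{1,L\epsilon\}$.*

This score is orthogonal at $\eta_0$ and its oracle average is exactly Gaussian, so the whole error comes from nuisance estimation. For $d\ge L^2$ the rate equals $\min\{1,\sqrt L\Delta\}$. Part (b) shows that the term $Lr$ in (2) is needed even without drift.

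Finally, we replace $\Sigma_0$ by
$$\hat\Sigma=\frac1L\sum_{\ell=1}^L\mathbb E_{\mathcal D_\ell}[\phi(V;\hat\eta_\ell,\hat\psi_\ell)\phi(V;\hat\eta_\ell,\hat\psi_\ell)^\top].$$

**Theorem 4 (Confidence Regions with Estimated Variance).** *Suppose Assumption 1 holds. Fix a norm $\|\cdot\|_*$ on $\mathbb R^d$ and $\alpha\in(0,1)$. Let $\hat q$ be the $(1-\alpha)$-quantile of this norm under $N(0,\hat\Sigma)$. Then*
$$\big|P(\sqrt n\|\hat\psi-\psi_0\|_*\le\hat q)-(1-\alpha)\big|\le\rho+C\big(r^2+L\xi_0^4/n\big)^{1/3}.$$

These regions therefore have asymptotically exact coverage, uniformly over norms, whenever the right side of (2) tends to zero.

## 4. Conclusion

The effect of nuisance estimation on a cross-fit estimator is at most linear in its root mean square size, with a coefficient that does not depend on the dimension. Its worst-case order is $\mathcal R(L,d,\Delta)$. We have not computed the absolute constants. We also do not claim optimality of the oracle terms in (2) and (3), or of the exponent in Theorem 4. In particular, we do not know whether the last term of (2) can be replaced by $\kappa_0^3/\sqrt n$.

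---

# Supplement

## A. Proof

Relabel the observations so that the folds are fixed. Split each fold into two blocks whose sizes differ by at most one. This gives $N=2L$ index sets $I_k$ with $n/(3L)\le|I_k|\le n/L$. Let $\ell(k)$ be the fold containing block $k$, and let $k'$ be the other block of that fold. Put
$$W_k=\frac1{\sqrt n}\sum_{i\in I_k}\phi_0(V_{(i)}),\qquad W=\sum_kW_k,\qquad Y_k^0=\frac N{\sqrt n}\sum_{i\in I_k}f_{\ell(k)}(V_{(i)}).$$
The vector $Y_k^0$ does not involve block $k'$. Computing its second moment conditionally on $\hat\eta_{\ell(k)}$ gives
$$T=W+\frac1N\sum_kY_k^0,\qquad \frac1N\sum_k\mathbb E|Y_k^0|^2\le N^2\Big(\frac{r^2}L+\frac{b^2}{L^2}\Big)=4\Delta^2.\tag{A.1}$$

### A.1. Proof of Theorem 1

**Proposition A.1 (Ball, 1993; in this form, Bentkus, 2003).** *For convex $A\subset\mathbb R^q$, the points within distance $\epsilon$ of $\partial A$ have standard Gaussian measure at most $8q^{1/4}\epsilon$.*

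Let $X\sim N(\mu,\sigma^2I_d)$, and let $F$ be a subspace of dimension at most $q$. Conditioning on the component of $X$ orthogonal to $F$ gives, for convex $A\subset\mathbb R^d$,
$$P\big(X\in A,\ X+y\notin A\text{ for some }y\in F\text{ with }|y|\le\epsilon\big)\le8q^{1/4}\epsilon/\sigma.\tag{A.2}$$

**Proposition A.2 (Bonis, 2020, Theorem 1).** *For i.i.d. centered $X_i\in\mathbb R^d$ with identity covariance and finite fourth moments, the $\mathcal W_2$ distance between the law of $m^{-1/2}\sum_{i\le m}X_i$ and $\gamma$ is at most $14\,d^{1/4}\|\mathbb E[|X_1|^2X_1X_1^\top]\|_{HS}^{1/2}/\sqrt m$.*

**Lemma A.1 (Boundary Crossing).** *Let $Z\sim\gamma$ and $\tau\in(0,1)$, and let $Y_1,\dots,Y_N$ be random vectors. Suppose that for each $k$,*
$$Z=U_k+\sqrt\tau\,G_k,$$
*where $U_k\sim N(0,(1-\tau)I_d)$ and $G_k\sim\gamma$ is independent of $(U_k,Y_k)$. Put $R=\frac1N\sum_kY_k$, $\delta^2=\frac1N\sum_k\mathbb E|Y_k|^2$ and $a=\delta/\sqrt\tau$. Then, for every convex $A$,*
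$$P(Z\in A,\ Z+R\notin A)+P(Z\notin A,\ Z+R\in A)\le Ca.$$

*Proof of Lemma A.1.* We may assume $0<\delta<\infty$. Draw an index $k$ uniformly and toss a fair coin, independently of everything else. Put $(U,G)=(U_k,G_k)$. On heads let $Y=Y_k$. On tails let $Y$ be an independent uniform point on the sphere of radius $\delta$; this case serves only to ensure nondegeneracy.

Then $Z=U+\sqrt\tau G$, the vector $G\sim\gamma$ is independent of $(U,Y)$, and $\mathbb E|Y|^2=\delta^2$. Put $\omega=\max\{1,|Y|/\delta\}$, so that $\mathbb E\omega^2\le2$.

Let $P_z$ be the law of $(U,Y)$ given $Z=z$. Its density with respect to the unconditional law is
$$\tau^{-d/2}\exp\{|z|^2/2-|z-U|^2/(2\tau)\}.\tag{A.3}$$
Under $P_z$ we have $U\sim N((1-\tau)z,\tau(1-\tau)I_d)$. If $F(z,\cdot)$ is nonnegative and convex, Jensen's inequality gives
$$\mathbb E[F(Z,R)\mid Z=z]\le2\,\mathbb E_zF(z,Y).\tag{A.4}$$

**Step 1: leaving $A$.** The boundary of $A$ is $\gamma$-null. For $z$ in the interior of $A$, let $p_z(y)=\inf\{t>0:z+y/t\in A\}$. This function is convex in $y$, and $z+R\notin A$ implies $p_z(R)\ge1$. For integers $i,j\ge0$, let
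$$\mathcal E_{ij}=\{Z\in\operatorname{int}A,\ 2^i\le\omega<2^{i+1},\ 2p_Z(Y)>2^j\},\qquad \pi_{ij}=P(\mathcal E_{ij}\mid Z).$$
Apply (A.4) to $(2p_z-1)_+$, and use $(2p-1)_+\le\sum_{j\ge0}2^j\mathbb 1\{2p>2^j\}$. This yields
$$P(Z\in A,\ Z+R\notin A)\le2\sum_{i,j}t_{ij},\qquad t_{ij}=\mathbb E\min\{1,2^j\pi_{ij}\}.$$
On $\mathcal E_{ij}$ we have $Z+2^{1-j}Y\notin A$ and $|2^{1-j}Y|\le2^{i-j+2}\delta$. We bound $t_{ij}$ in two ways.

First, condition on $(U,Y)$ and apply (A.2) with $q=1$:
$$t_{ij}\le2^jP(\mathcal E_{ij})\le Ca2^iP(\omega\ge2^i)\le Ca2^{-i}.$$

Second, given $Z$, draw $q=2^j$ independent copies of $(U,Y)$ from $P_Z$. Since $\min\{1,q\pi\}\le2\{1-(1-\pi)^q\}$, the number $t_{ij}$ is at most twice the probability that $\mathcal E_{ij}$ occurs for some copy. By (A.3), given all the copies, $Z$ is Gaussian with covariance $\sigma^2I_d$, where $\sigma^{-2}=q/\tau-(q-1)\le q/\tau$. Apply (A.2) to the span of the copies of $Y$:
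$$t_{ij}\le Cq^{1/4}\,2^{i-j}\delta\sqrt{q/\tau}=Ca\,2^{i-j/4}.$$

The geometric mean of these bounds, with weights $2/3$ and $1/3$, is $Ca\,2^{-i/3-j/12}$. Its sum over $i,j$ is at most $Ca$.

**Step 2: a separating vector.** It remains to bound $P(Z\notin A,\ Z+R\in A)$. By taking closures and intersecting with increasing balls, we may assume that $A$ is nonempty and compact. By approximation from outside, we may further assume that its support function $h_A$ is smooth away from the origin (Schneider, 2014, Section 3.4). Indeed, replacing $A$ by a superset $A'$ lowers the probability by at most $\gamma(A'\setminus A)$.

Put $y=Y/\omega$, so that $|y|\le\delta$. Let $\tilde P$ have density proportional to $\omega^{3/2}$ with respect to $P$. Under $\tilde P$, the vector $G$ is still standard Gaussian and independent of $(U,Y)$. Conditional expectations given $Z=z$ become
$$\tilde{\mathbb E}_zf=\mathbb E_z[\omega^{3/2}f]/m(z),\qquad m(z)=\mathbb E_z\omega^{3/2}\ge1.$$
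Put $\beta(z)=\tilde{\mathbb E}_z\omega^{1/2}\ge1$, and note that $\tilde{\mathbb E}\beta(Z)\le2$. By (A.3), $m$ is smooth, and for bounded $f=f(Y)$,
$$\nabla_z\tilde{\mathbb E}_zf=\tilde{\mathbb E}_z[fS],\qquad S=(U-\tilde{\mathbb E}_zU)/\tau.$$

Define
$$K(z,\nu)=\tilde{\mathbb E}_z\cosh\langle\nu,y\rangle,\qquad g(z)=\max_{\nu\in\mathbb R^d}\frac{\langle\nu,z\rangle-h_A(\nu)}{K(z,\nu)}.$$
The function $K$ is smooth. Because of the tails case, its Hessian in $\nu$ is positive definite and $K\ge1+\delta^2|\nu|^2/(4d\,m(z))$. Hence the maximum is attained, $g=0$ on $A$, and off $A$,
$$0<g(z)\le\operatorname{dist}(z,A)\sqrt{d\,m(z)}/\delta.$$
In particular, $g$ is continuous at the points of $A$.

Fix $z\notin A$. A maximizer $\nu$ is nonzero. It is unique, since it also maximizes the strictly concave function $\nu\mapsto\langle\nu,z\rangle-h_A(\nu)-g(z)K(z,\nu)$. At this $\nu=\nu(z)$, write
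$$x=\langle\nu,y\rangle,\qquad v=\tilde{\mathbb E}_z[y\sinh x],\qquad M=\tilde{\mathbb E}_z[yy^\top\cosh x],\qquad H=\nabla^2h_A(\nu)\succeq0.$$
Among pairs with $\nu\ne0$ and $g>0$, the pair $(\nu,g)$ is characterized by
$$\nabla h_A(\nu)+gv-z=0,\qquad \langle\nu,z\rangle-h_A(\nu)-gK=0.\tag{A.5}$$
The Jacobian of this system in $(\nu,g)$ is $\begin{pmatrix}H+gM&v\\0&-K\end{pmatrix}$, which is invertible. By the implicit function theorem, $\nu$ and $g$ are smooth off $A$.

Since $h_A$ is positively homogeneous, $H\nu=0$ and $\langle\nu,\nabla h_A(\nu)\rangle=h_A(\nu)$. Thus (A.5) gives
$$\tilde{\mathbb E}_z[x\sinh x]=\langle\nu,v\rangle=K.$$
The inequalities $|x|\cosh x\le x\sinh x+1$ and $\cosh x\le\frac12|x|\cosh x+\cosh2$ now imply
$$1\le K\le9,\qquad \tilde{\mathbb E}_z[|x|\cosh x]\le10,\qquad |v|\le9\delta,\qquad \operatorname{tr}M\le9\delta^2.\tag{A.6}$$

**Step 3: a bound on $S$.** Comparing $u$ with $|x|$ shows that
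$$u\cosh x\le|x|\cosh x+u\cosh u\qquad(u\ge0).\tag{A.7}$$
For a unit vector $e$, the variable $\zeta=\langle e,U-(1-\tau)z\rangle/\sqrt\tau$ is $N(0,1-\tau)$ under $P_z$. Young's inequality gives $\omega^{3/2}\exp(\zeta^2/16)\le\omega^2+\exp(\zeta^2/4)$. Therefore $\tilde{\mathbb E}_z\exp(\zeta^2/16)\le3\beta$.

Applying (A.7) with $u=\zeta^2/32$, and then (A.6), gives $\tilde{\mathbb E}_z[\zeta^2\cosh x]\le C\beta$. Since $\langle e,S\rangle=(\zeta-\tilde{\mathbb E}_z\zeta)/\sqrt\tau$ and $K\le 9$, we obtain
$$\tilde{\mathbb E}_z[\langle e,S\rangle^2\cosh x]\le C\beta/\tau.\tag{A.8}$$

**Step 4: derivatives of $g$ and $\nu$.** Put
$$\bar S=\tilde{\mathbb E}_z[S\cosh x]/K,\qquad J=\tilde{\mathbb E}_z[y(S-\bar S)^\top\sinh x].$$
Let $D\nu$ be the Jacobian matrix of $\nu$. Differentiating (A.5) gives
$$\nabla g=\nu/K-g\bar S,\qquad (H+gM)D\nu=I-v\nu^\top/K-gJ.\tag{A.9}$$
By (A.8), $|\bar S|\le C\sqrt{\beta/\tau}$. Hence
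$$|\langle v,\nabla g\rangle-1|\le Cga\sqrt\beta.\tag{A.10}$$

Next, let
$$Q=gM^{1/2}(H+gM)^{-1}M^{1/2},\qquad B=M^{-1/2}JM^{1/2}.$$
Then $0\preceq Q\preceq I$. Since $H\nu=0$, we have $(H+gM)^{-1}M\nu=\nu/g$, so $Q$ has eigenvalue $1$ at $M^{1/2}\nu$. It follows that $\lambda=\operatorname{tr}Q-1\ge0$ and $\|Q\|_{HS}\le1+\sqrt\lambda$. From (A.9) and $\langle\nu,v\rangle=K$,
$$\operatorname{tr}(MD\nu)=\frac\lambda g-\operatorname{tr}(QB)\ge\frac\lambda g-(1+\sqrt\lambda)\|B\|_{HS}\ge-\|B\|_{HS}-\frac g4\|B\|_{HS}^2.$$

For unit vectors $e,e'$, the Cauchy–Schwarz inequality and $|\sinh x|\le\cosh x$ give
$$\langle e',M^{-1/2}Je\rangle^2\le\tilde{\mathbb E}_z[\langle M^{-1/2}e',y\rangle^2\cosh x]\;\tilde{\mathbb E}_z[\langle e,S-\bar S\rangle^2\cosh x].$$
The first factor equals $1$. The second is at most $C\beta/\tau$ by (A.8), because $\bar S$ is the weighted mean of $S$. Thus $\|B\|_{HS}^2\le(C\beta/\tau)\operatorname{tr}M\le Ca^2\beta$, and
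$$\operatorname{tr}(MD\nu)\ge-C\big(a\sqrt\beta+ga^2\beta\big).\tag{A.11}$$

**Step 5: anti-concentration of $g$.** We claim that for all $s>0$,
$$\tilde P(s/2\le g(Z)\le s)\le Csa.\tag{A.12}$$
This is trivial unless $s\le1/a$. In that case, choose a $C^1$ function $\chi$ with compact support in $(0,4/a)$ and $0\le\chi\le2s$, such that

- $0\le\chi'\le1$ on $(0,2s]$,
- $\chi'=1$ on $[s/2,s]$,
- $|\chi'|\le Csa$ on $[2s,\infty)$.

Extend $z\mapsto\chi(g(z))\sinh\langle\nu(z),y\rangle$ by zero on $A$. This function vanishes near $A$ and is $C^1$. It has compact support, since (A.5) and (A.6) give $\operatorname{dist}(z,A)\le9\delta g(z)$. Apply Gaussian integration by parts in the direction $y$, conditionally on $(U,Y)$. Conditioning the derivative side on $Z$ then gives
$$\tilde{\mathbb E}\big[\chi'(g)\langle v,\nabla g\rangle+\chi(g)\operatorname{tr}(MD\nu)\big]=\tau^{-1/2}\,\tilde{\mathbb E}\big[\chi(g)\langle y,G\rangle\sinh x\big].$$

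The right side is at most $Csa$. This follows from (A.6) and from (A.7) with $u=|\langle y,G\rangle|/\delta$, because $\langle y,G\rangle/\delta$ is, given $y$, centered Gaussian with variance at most one.

On the support of $\chi$ we have $ga\le4$. By (A.10), (A.11) and the properties of $\chi$, the integrand on the left is at least $\mathbb 1\{s/2\le g\le s\}-Csa\beta$. Since $\tilde{\mathbb E}\beta(Z)\le2$, (A.12) follows.

**Step 6: entering $A$.** If $z\notin A$ and $z+R\in A$, then $\langle\nu,z+R\rangle\le h_A(\nu)$. By (A.5), this forces $|\langle\nu,R\rangle|\ge gK\ge g$. Markov's inequality, (A.4) and (A.6) give
$$P(Z+R\in A\mid Z=z)\le2g^{-3/2}\,\mathbb E_z|\langle\nu,Y\rangle|^{3/2}=2g^{-3/2}m(z)\,\tilde{\mathbb E}_z|x|^{3/2}\le Cm(z)g^{-3/2}.$$
Since $m\ge1$ and $\mathbb E\omega^{3/2}\le2$, we conclude from (A.12) that
$$P(Z\notin A,\ Z+R\in A)\le C\,\tilde{\mathbb E}\big[\min\{1,g^{-3/2}\};\,g>0\big]\le Ca\sum_{j\in\mathbb Z}2^j\min\{1,2^{-3j/2}\}\le Ca.\qquad\square$$

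We now prove Theorem 1. Put $\tau=1/(3L)$. Enlarge the probability space independently for each block, and couple $W_k$ with $Z_k\sim N(0,(|I_k|/n)I_d)$ so that
$$\mathbb E|W_k-Z_k|^2\le(|I_k|/n)\,w^2.$$
Since $|I_k|/n\ge\tau$, we can also write $Z_k=Z_k^\circ+\sqrt\tau\,G_k^\circ$, where $Z_k^\circ$ and $G_k^\circ\sim\gamma$ are independent Gaussian vectors. Define
$$Z=\sum_kZ_k,\qquad G_k=G_{k'}^\circ,\qquad U_k=Z-\sqrt\tau\,G_k,\qquad Y_k=Y_k^0+\frac N{N-1}\sum_{j\ne k'}(W_j-Z_j).$$
The vector $Y_k$ involves no variable attached to block $k'$. Hence $G_k$ is independent of $(U_k,Y_k)$.

Because $k\mapsto k'$ is a bijection, (A.1) gives $T=Z+\frac1N\sum_kY_k$. The differences $W_j-Z_j$ are independent and centered, so $\delta\le2\Delta+\frac43w$. Lemma A.1 now proves (1). Proposition A.2 gives $w\le14\,\xi_0^2\sqrt{3L/n}$, which proves (2). $\square$

### A.2. Proof of Theorem 2

**Proposition A.3 (Ling, 2026, Corollary 1.2; see also Zhilova, 2026).** *For i.i.d. centered $X_i\in\mathbb R^d$ with identity covariance, and every convex $A$,*
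$$\Big|P\Big(m^{-1/2}\sum_{i\le m}X_i\in A\Big)-\gamma(A)\Big|\le C\,\mathbb E|X_1|^3/\sqrt m.$$

This recent result is used only here. With the bound of Bentkus (2003) in its place, the same proof gives (3) with $d^{1/2}$ in the last term.

Assume $0<\Delta<\infty$. Put $\varepsilon=\kappa_0^3/\sqrt n$, or $\varepsilon=0$ if $\phi_0(V)$ is Gaussian. Let $P^k$ and $\mathbb E^k$ denote conditioning on everything outside block $k'$. For convex $B$ and fixed $y$, apply Proposition A.3 within that block to the events $W\in B$ and $W\in B\cap(B-y)$. Together with (A.2) for $q=1$, this gives
$$P^k(W\in B,\ W+y\notin B)\le C\sqrt L\,(|y|+\varepsilon).\tag{A.13}$$

Fix a nonempty convex $A\ne\mathbb R^d$. Let $h$ be the signed distance to $\partial A$, negative inside $A$. It is convex and $1$-Lipschitz. Put
$$D(z,y)=\max\{h(z+y),h(z-y)\}-h(z).$$
This function is convex in $y$, and $|h(z+y)-h(z)|\le D(z,y)\le|y|$.

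If exactly one of $W,T$ lies in $A$, then $|h(W)|\le D(W,T-W)$. Let $\Psi(x)=x^2$ on $[0,1]$ and $\Psi(x)=2x-1$ for $x>1$. Since $\Psi$ is convex and increasing, for every $u>0$,
$$|P(T\in A)-P(W\in A)|\le P(|h(W)|\le u)+\frac1N\sum_k\mathbb E\Big[\Psi\Big(\frac{D(W,Y_k^0)}{|h(W)|}\Big);\,|h(W)|>u\Big].\tag{A.14}$$
By Propositions A.1 and A.3, the first term is at most $C(d^{1/4}u+\varepsilon)$.

Take $u\ge\varepsilon$, $s\ge u$ and $y\ne0$. Put $\sigma=\max\{s,|y|\}$ and $y'=\sigma y/|y|$. When $|h(z)|\le s$, convexity gives
$$D(z,y)\le\frac{|y|}\sigma D(z,y')\le\frac{|y|}\sigma\sum_\pm\int_{-\sigma}^{2\sigma}\mathbb 1\{h(z)\le t<h(z\pm y')\}\,dt.$$
Applying (A.13) to the sets $\{h\le t\}$ yields
$$\mathbb E^k[D(W,y);\,|h(W)|\le s]\le C\sqrt L\,|y|\sigma.$$
Also, $\Psi(x)\le\min\{x^2,2x\}$ implies $\Psi(2D/s)\le4D|y|/(s\sigma)$. Therefore
$$\mathbb E^k\Big[\Psi\Big(\frac{D(W,y)}{|h(W)|}\Big);\ s/2<|h(W)|\le s\Big]\le C\sqrt L\,|y|^2/s.$$

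Take $y=Y_k^0$, which is fixed under $P^k$, and sum over $s=2^ju$, $j\ge1$. By (A.1), (A.14) and Proposition A.3,
$$\rho\le C\big(\varepsilon+d^{1/4}u+\sqrt L\,\Delta^2/u\big).$$
The choice $u=\varepsilon+L^{1/4}d^{-1/8}\Delta$ gives the first bound in (3).

For the second bound, replace the last term of (A.14) by $P(|T-W|>u)\le4\Delta^2/u^2$, and take $u=(\Delta^2d^{-1/4})^{1/3}$. $\square$

### A.3. Proof of Theorem 3

In this proof $W_\ell=n^{-1/2}\sum_{V\in\mathcal D_\ell}V\sim N(0,I_d/L)$ denotes a fold sum. Put $W=\sum_\ell W_\ell$ and $U_\ell=W-W_\ell$. Each learner will be a function of $U_\ell$. We use the standard bounds $s\le\Phi'(s)/\bar\Phi(s)\le s+1$ for $s\ge0$.

**Part (a).** Let
$$t=\min\{d^{1/4},\sqrt L\},\qquad 0<\delta\le1/t,\qquad u=\delta+25/\sqrt L,\qquad m=\lceil\lambda/\bar\Phi(t)\rceil,$$
where $\lambda\in(0,1/2)$ is an absolute constant chosen below. Then $tu\le26$ and $\lambda\le m\bar\Phi(t)\le1$.

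Draw independent uniform unit vectors $\theta_1,\dots,\theta_m$, and let $A=\{z:\max_j\langle\theta_j,z\rangle\le t\}$. Call $j$ a candidate for fold $\ell$ if $|\langle\theta_j,U_\ell\rangle-t|\le u$. Put $y_\ell=\delta\theta_j$ if $j$ is the only candidate, and $y_\ell=0$ otherwise. Choose $\hat\eta_\ell^2=0$ and $|\hat\eta_\ell^1|\hat\eta_\ell^1=y_\ell/\sqrt n$. Then $T=W+\frac1L\sum_\ell y_\ell$ and $r=0$.

For every choice of the $\theta_j$, the density of $\langle\theta_j,U_\ell\rangle$ on $[t-u,t+u]$ is at most $\sqrt2\,e^{tu}\Phi'(t)$. Hence
$$\Delta^2=\mathbb E|y_1|^2\le C\delta^2mu\,\Phi'(t)\le Ct\delta^2(\delta+L^{-1/2}).\tag{A.15}$$

Let $x_j=\langle\theta_j,W\rangle$. Each $x_j$ is standard normal and independent of $(\theta_1,\dots,\theta_m)$. Let $c_j$ be the fraction of folds whose only candidate is $j$. Then
$$\sum_jc_j\le1,\qquad \langle\theta_j,T\rangle\ge x_j+\delta(2c_j-1).\tag{A.16}$$

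Condition on $x_j=x$, where $|x-t|\le\delta$, so that $0\le x\le2t$. The second moment of $\langle\theta_j,W_\ell\rangle$ is then at most $5/L$. Thus $j$ fails to be a candidate for fold $\ell$ with probability at most $0.008$.

For $i\ne j$, given also the directions, both $\langle\theta_i,U_\ell\rangle$ and $x_i$ are Gaussian with mean at most $2t|\langle\theta_i,\theta_j\rangle|$ and variance at most one. A centered Gaussian variable of variance at most one is at least $t-s$ with probability at most $2\bar\Phi(t)e^{2ts}$, for all $s\ge0$. For $s<t$ this follows from the bound on $\Phi'/\bar\Phi$, and for $s\ge t$ the stated bound is at least one. Moreover,
$$\mathbb E\exp(4t^2|\langle\theta_i,\theta_j\rangle|)\le2\exp(8t^4/d)\le2e^8.$$
So each of the two variables is at least $t-u$ with conditional probability at most $C\bar\Phi(t)$.

Since $(m-1)\bar\Phi(t)\le\lambda$, we can fix $\lambda$ so that the sum of these bounds over $i\ne j$ is at most $0.002$. Then $\mathbb E[1-c_j\mid x_j=x]\le0.01$, and
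$$P(c_j<3/4\mid x_j=x)\le0.04,\qquad P(x_i>t\text{ for some }i\ne j\mid x_j=x)\le0.002.$$

By (A.16), the events $\{W\in A,\ x_j>t-\delta/2,\ c_j\ge3/4\}$ are disjoint, and each implies $T\notin A$. Also by (A.16), if $W\notin A$ and $T\in A$, then some $j$ satisfies $t<x_j\le t+\delta$ and $c_j<3/4$. Averaging over the directions,
$$P(W\in A)-P(T\in A)\ge m\,\Phi'(t)\,\delta\,(0.95/2-0.04)\ge c\,t\delta.$$
Hence some fixed choice of directions has $\rho\ge c\,t\delta$.

Finally, take
$$\delta=c\min\{1/t,\ (\epsilon^2/t)^{1/3},\ \epsilon L^{1/4}t^{-1/2}\},$$
with $c$ small enough that (A.15) gives $\Delta\le\epsilon$. For either value of $t$,
$$\rho\ge c\min\{1,\ (t\epsilon)^{2/3},\ t^{1/2}L^{1/4}\epsilon\}\ge c\,\mathcal R(L,d,\epsilon).$$

**Part (b).** We may assume $\epsilon\le1/L$. Put $t=\sqrt L$ and $m=\lfloor1/\bar\Phi(t)\rfloor\le d$. Let $\hat\eta^1_\ell=0$. Let $\hat\eta_\ell^2$ be diagonal, with $j$th entry $\epsilon\,\mathbb 1\{U_{\ell,j}>t\}$ for $j\le m$ and zero otherwise. Then $b=0$ and $r^2\le\epsilon^2m\bar\Phi(t)\le\epsilon^2$.

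The first $m$ coordinates of $T$ are i.i.d. Suppressing the coordinate index, each has the form
$$T=W+\epsilon\sum_\ell W_\ell\,\mathbb 1\{W_\ell<W-t\}.$$
If $W\le t$, then $T\le W\le t$.

Put $\Lambda=\sum_\ell\max\{-W_\ell,0\}$. Given $W=x\in[t,t+1]$, each $W_\ell$ is Gaussian with mean in $[0,2/\sqrt L]$ and variance in $[1/(2L),1/L]$. Thus $\Lambda$ has conditional mean at least $c\sqrt L$ and conditional second moment at most $L$. By the Paley–Zygmund inequality, there is an absolute $c_1\in(0,1)$ such that
$$P(\Lambda\ge c_1\sqrt L\mid W=x)\ge c_1.$$

Let $\delta=c_1\epsilon\sqrt L/2\le1/t$. If $t<W\le t+\delta$ and $\Lambda\ge c_1\sqrt L$, then
$$T\le t+\delta+\epsilon L\delta-\epsilon\Lambda\le t.$$
Hence each coordinate satisfies
$$P(T\le t)\ge\Phi(t)+c_1\bar\Phi(t)(1-e^{-t\delta})\ge\Phi(t)+cL\epsilon\,\bar\Phi(t).$$
The convex set $\{z:\max_{j\le m}z_j\le t\}$ now gives
$$\rho\ge m\,\Phi(t)^{m-1}\,cL\epsilon\,\bar\Phi(t)\ge cL\epsilon.\qquad\square$$

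### A.4. Proof of Theorem 4

Put $u=(r^2+L\xi_0^4/n)^{1/3}$. We may assume $u\le1/10$. On fold $\ell$,
$$\Sigma_0^{-1/2}\phi(\cdot;\hat\eta_\ell,\hat\psi_\ell)=\phi_0+e,\qquad e=f_\ell-\mathbb E_{\mathcal D_\ell}f_\ell-\mathbb E_{\mathcal D_\ell}\phi_0.$$
Since $\xi_0^4\ge\mathbb E_{P_0}|\phi_0|^4\ge d$, we have
$$\mathbb E\,\mathbb E_{\mathcal D}|e|^2\le r^2+Ld/n\le u^3,\qquad \mathbb E\|\mathbb E_{\mathcal D}[\phi_0\phi_0^\top]-I\|_{HS}^2\le u^3.$$
By Markov's inequality, outside an event of probability at most $2u$,
$$\mathbb E_{\mathcal D}|e|^2\le u^2\qquad\text{and}\qquad\|\mathbb E_{\mathcal D}[\phi_0\phi_0^\top]-I\|_{HS}\le u.$$
In that case the operator norm of $\mathbb E_{\mathcal D}[\phi_0\phi_0^\top]$ is at most $2$, so $\|\mathbb E_{\mathcal D}[\phi_0e^\top]\|_{HS}\le\sqrt2\,u$. It follows that
$$\|\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}-I\|_{HS}\le5u\le1/2.$$
The Kullback–Leibler divergence of $N(0,\hat\Sigma)$ from $N(0,\Sigma_0)$ is then at most $(5u)^2/2$. By Pinsker's inequality, their total variation distance is at most $3u$.

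Let $F$ be the continuous distribution function of $\|\cdot\|_*$ under $N(0,\Sigma_0)$. We have shown that $|F(\hat q)-(1-\alpha)|\le3u$ with probability at least $1-2u$. The sublevel sets of $z\mapsto F(\|\Sigma_0^{1/2}z\|_*)$ are convex, so $F(\sqrt n\|\hat\psi-\psi_0\|_*)$ is within Kolmogorov distance $\rho$ of the uniform law on $[0,1]$. The coverage error is therefore at most $\rho+5u$. $\square$
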